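\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\wg}{\mathsf{wgap}}
\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\tilG}{\widetilde{G}}
\newcommand{\Gb}{G^{\rm best}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
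\numberwithin{equation}{section}

\title{On the Possible Convergence Curves of the Generalized Frank-Wolfe Method with Exact Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the $(q,r)$-weak growth condition, the sub-optimality gaps and duality gaps of the generalized Frank-Wolfe method with exact line search obey a one-step recursion. We prove a converse: any two finite positive sequences that obey this recursion with strict inequalities are generated exactly by a composite problem in $\bbR^4$ that satisfies the condition with the same parameters. The same is true for a general class of growth conditions. For $q+r>2$ and starting points in the sublinear phase, we deduce the exact worst-case iteration count and the sharp leading constants for three sequences of duality gaps. The composite term cannot in general be the indicator function of a compact convex set: in that case, weak growth with $q>2$ forces the objective to be affine on the set.
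\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f,\Psi:\bbR^n\to\bbR\cup\{+\infty\}$ be proper, closed and convex. We are interested in the problem
\begin{equation}\label{eq:P}
P^*:={\min}_{x\in\bbR^n}\,\{P(x):=f(x)+\Psi(x)\}\tag{P}
\end{equation}
under two standing assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item $\dom\Psi$ has an open neighborhood on which $f$ is differentiable.
\item For every $g\in\bbR^n$, an oracle returns an optimal solution of
\begin{equation}\label{eq:LM}
{\min}_{s\in\bbR^n}\,\{\ip{g}{s}+\Psi(s)\}.\tag{LM}
\end{equation}
\end{enumerate}
Algorithm~\ref{algo:FW} is the generalized Frank-Wolfe (FW) method~\cite{Bach_15,Nest_18} with exact line search. It reduces to the classical method~\cite{Frank_56,Jaggi_13} when $\Psi$ is the indicator function $\iota_\calC$ of a compact convex set $\calC$. Its progress is measured by the sub-optimality gap $h_k:=P(x_k)-P^*$ and by the duality gap $G_k$. Only the latter is observable, and in practice one stops at iteration $K_\varepsilon:=\inf\{k\ge0:G_k\le\varepsilon\}$.

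\begin{algorithm}[t]
\caption{The Generalized FW Method with Exact Line Search}\label{algo:FW}
\begin{algorithmic}[1]
\State {\bf Input:} $x_0\in\dom\Psi$
\For{$k=0,1,2,\dots$}
\State Let $g_k:=\nabla f(x_k)$, and let $s_k$ solve~\eqref{eq:LM} with $g=g_k$
\State Record $G_k:=\ip{g_k}{x_k-s_k}+\Psi(x_k)-\Psi(s_k)$
\State Choose $\theta_k\in\argmin_{\theta\in[0,1]}P(x_k+\theta(s_k-x_k))$ and set $x_{k+1}:=x_k+\theta_k(s_k-x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Pe{\~n}a~\cite{Pena_23} unified many analyses of this method, including those in~\cite{Garber_15,Kerd_21}, by means of two affine-invariant conditions called strong and weak growth. Under the $(q,r)$-weak growth condition with constant $M$ (see Section~\ref{sec:prelim}), the method enters its sublinear phase once $h_k^{1-r}\le M$, and from then on
\begin{equation}\label{eq:recur}
h_k-h_{k+1}\ge\alpha G_kh_k^p,\quad G_k\ge h_k,\qquad\text{where}\quad p:=\frac{1-r}{q-1},\quad\alpha:=\frac{1-1/q}{M^{1/(q-1)}}.
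\end{equation}
From~\eqref{eq:recur}, Zhao~\cite{Zhao_26} recently deduced that $\Gb_k:=\min_{i\le k}G_i=O(k^{-1/p})$ when $q+r>2$. He also observed~\cite[Remark~3.7]{Zhao_26} that going beyond this regime would require some further relation between $\{h_k\}$ and $\{G_k\}$. It is reasonable to expect such relations. The recursion uses the growth condition only at the iterates, and it ignores both the dimension and the convexity inequalities that link different iterations.

We show that, apart from boundary cases, there is no further relation over any finite horizon. Specifically, \emph{every finite positive solution of the recursion with strict inequalities is the exact output of Algorithm~\ref{algo:FW} on a problem in $\bbR^4$} (Theorem~\ref{thm:main}). The problem satisfies the growth condition on its whole domain with the same $q$, $r$ and $M$, and the prescribed steps involve no tie-breaking. The theorem holds for a class of growth conditions that also contains strong growth and any finite combination of strong and weak growth conditions.

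Worst-case questions about the gaps thus become questions about scalar sequences. For $q+r>2$ and $h_0\le H$, where $0<H\le M^{1/(1-r)}$, we determine the largest possible value of $K_\varepsilon$ exactly. We also show (Theorem~\ref{thm:rates}) that as $k\to\infty$,
\begin{equation}\label{eq:rates}
\begin{aligned}
\sup h_k&\sim\Big(\frac{1}{p\,\alpha k}\Big)^{1/p},&\qquad \sup\tilG_k&\sim\Big(\frac{\pi}{\sin(\pi p)\,\alpha k}\Big)^{1/p},\\
\sup\Gb_k&\sim\Big(\frac{1}{p(1-p)\,\alpha k}\Big)^{1/p},&\qquad \sup G_k&\sim\frac1\alpha\Big(\frac{1}{p\,\alpha k}\Big)^{1/p-1}.
\end{aligned}
\end{equation}
Here $\tilG_k$ is the duality gap studied in~\cite{Pena_23}, and the suprema are taken over all such problems, separately for each $k$. In particular, the exponent in~\cite[Theorem~3.1]{Zhao_26} is optimal throughout its regime, including $q>2$, and the constant there is asymptotically optimal if and only if $q+2r=3$.

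The classical setting $\Psi=\iota_\calC$ behaves differently (Theorem~\ref{thm:indicator}). For $q=2$ and $r>1/2$, a further relation between the two gaps does exist. For $q>2$, the weak growth condition holds only if $f$ is affine on $\calC$.

Earlier lower bounds for FW methods concern particular rates on classes defined by a norm. They include the zig-zagging bound of Canon and Cullum~\cite{Canon_68} and the high-dimensional bounds in~\cite{Jaggi_13,Lan_13,Grimmer_26,Zhao_26b}, which apply to wider classes of algorithms than ours. The closest results are those of Halbey et al.~\cite{Halbey_26a,Halbey_26b}, who construct slow line-search trajectories for the sub-optimality gap on Euclidean and $\ell_p$ balls in the plane. Exact worst-case values for FW with predetermined step-sizes can be computed by performance estimation~\cite{Taylor_17}. The form of our main theorem is inspired by the result of Greenbaum, Pt\'ak and Strako\v{s}~\cite{Greenbaum_96} that GMRES admits any nonincreasing convergence curve. The strategy of fixing a trajectory first and then smoothing a polyhedral design appears in~\cite{Bolte_22,Bolte_24}, where it produces non-convergent iterates. Our task differs in that both gaps are prescribed exactly, and a growth inequality must hold at every feasible point.

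\section{Preliminaries}\label{sec:prelim}

For $x\in\dom\Psi$, let $S(x)$ be the solution set of~\eqref{eq:LM} with $g=\nabla f(x)$. For any $s\in S(x)$, write
\[
\subopt(x):=P(x)-P^*,\qquad\wg(x):=\ip{\nabla f(x)}{x-s}+\Psi(x)-\Psi(s).
\]
We recall from~\cite[Section~2]{Zhao_26} that~\eqref{eq:P} has an optimal solution $x^*$, and that $\wg(x)=0$ if and only if $x$ is optimal. Moreover, $\wg(x)=\gap(x,\nabla f(x))$, where $\gap(x,u):=P(x)+f^*(u)+\Psi^*(-u)$ is the Fenchel duality gap. The sequence of duality gaps in~\cite{Pena_23} is therefore
\begin{equation}\label{eq:tilG}
\tilG_k:={\min}_{i\le k}\,\gap(x_k,g_i)=h_k+{\min}_{i\le k}\,(G_i-h_i).
\end{equation}
Let $D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$.

\begin{lemma}\label{lem:equal}
For all $x\in\dom\Psi$, we have $\wg(x)\ge\subopt(x)$. If equality holds, then $\nabla f(x)=\nabla f(x^*)$.
\end{lemma}

\begin{proof}
Using $x^*$ as a trial point in~\eqref{eq:LM} gives $\wg(x)\ge\subopt(x)+D_f(x^*,x)$. If $D_f(x^*,x)=0$, then $x^*$ minimizes the nonnegative function $D_f(\cdot,x)$, whose gradient must vanish there.
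\end{proof}

The conditions in~\cite{Pena_23} are upper bounds on
\[
D(x,s,\theta):=D_f(x+\theta(s-x),x)+\Psi(x+\theta(s-x))-(1-\theta)\Psi(x)-\theta\Psi(s).
\]
Expanding the definitions gives the gap reduction identity of~\cite[Proposition~1]{Pena_23}:
\begin{equation}\label{eq:identity}
D(x,s,\theta)=P(x+\theta(s-x))-P(x)+\theta\,\wg(x),\quad\forall\,s\in S(x),\ \theta\in[0,1].
\end{equation}
The following definition lets us treat these conditions together.

\begin{definition}[$\Phi$-Growth Condition]\label{def:growth}
A \emph{growth function} is a continuous function $\Phi(h,G,\theta)\ge0$, defined for $0<h\le G$ and $\theta\in[0,1]$, such that $\Phi(h,G,0)=0<\Phi(h,G,1)$ and $\Phi(h,G,\theta)/G$ is nonincreasing in $G$. Problem~\eqref{eq:P} satisfies the \emph{$\Phi$-growth condition} if for every non-optimal $x\in\dom\Psi$,
\[
D(x,s,\theta)\le\Phi(\subopt(x),\wg(x),\theta),\quad\forall\,s\in S(x),\ \theta\in[0,1].
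\]
\end{definition}

For $q>1$, $r\in[0,1)$ and $M>0$, the \emph{$(q,r)$-weak} and \emph{$(q,r)$-strong growth conditions} correspond to
\[
\Phi(h,G,\theta)=\frac{M\theta^q}{q}\,\frac{G}{h^{1-r}}\qquad\text{and}\qquad\Phi(h,G,\theta)=\frac{M\theta^q}{q}\,G^r,
\]
respectively. (In~\cite{Pena_23}, the conditions are also imposed at optimal points. Our examples satisfy $D\le0$ at those points.) The minimum of finitely many growth functions is again a growth function, so several conditions may be imposed at once.

The decrease guaranteed by $\Phi$ is
\begin{equation}\label{eq:Delta}
\Delta(h,G):={\max}_{\theta\in[0,1]}\,\{\theta G-\Phi(h,G,\theta)\}.
\end{equation}
By Definition~\ref{def:growth}, $\Delta$ is continuous and nonnegative, and $\Delta(h,h)<h$. Also, $\Delta(h,G)/G$ is nondecreasing in $G$, and hence so is $\Delta(h,G)$. Under the $\Phi$-growth condition, \eqref{eq:identity} and Lemma~\ref{lem:equal} show that Algorithm~\ref{algo:FW} satisfies
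\begin{equation}\label{eq:necessary}
h_k-h_{k+1}\ge\Delta(h_k,G_k),\quad G_k\ge h_k,\qquad\text{whenever }h_k>0.
\end{equation}
For weak growth and $h^{1-r}\le M$, we have $\Delta(h,G)=\alpha Gh^p$, so~\eqref{eq:necessary} becomes~\eqref{eq:recur}.

\section{Realizing Prescribed Sequences of Gaps in $\bbR^4$}\label{sec:main}

We begin this section by stating the converse of~\eqref{eq:necessary}. We then build the domain, the function $f$ and the function $\Psi$, in this order. Lastly, we verify the trajectory and the growth condition.

\subsection{The Realization Theorem}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a growth function and $N\ge0$. Let $h_0,\dots,h_{N+1}$ and $G_0,\dots,G_N$ be positive numbers such that
\begin{equation}\label{eq:strict}
h_k-h_{k+1}>\Delta(h_k,G_k),\quad G_k>h_k,\qquad\forall\,0\le k\le N.
\end{equation}
Then there exist a convex function $f\in C^\infty(\bbR^4)$, a polyhedral convex function $\Psi$ with compact domain, and a point $x_0\in\dom\Psi$ with the following properties:
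\begin{enumerate}[label=(\roman*)]
\item In Algorithm~\ref{algo:FW}, both $s_k$ and $\theta_k$ are uniquely determined for $0\le k\le N$, and
\[
\subopt(x_k)=h_k,\quad\forall\,0\le k\le N+1,\qquad\wg(x_k)=G_k,\quad\forall\,0\le k\le N.
\]
\item Problem~\eqref{eq:P} satisfies the $\Phi$-growth condition.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem would be false with~\eqref{eq:necessary} in place of~\eqref{eq:strict}. Indeed, suppose that a run has $G_k=h_k$ and $G_{k+1}=h_{k+1}$. Then $g_k=g_{k+1}$ by Lemma~\ref{lem:equal}. By the optimality condition of the line search, $x_{k+1}$ minimizes $\ip{g_{k+1}}{\cdot}+\Psi$ on $[x_k,s_k]$. This segment contains the global minimizer $s_k$, so $G_{k+1}=h_{k+1}=0$.
\end{remark}

The idea of the construction is as follows. The method starts at the vertex $0$ of a polytope and moves toward vertices $v_0,v_1,\dots$ in turn. Each step is much longer than all the previous ones together, so $x_k$ lies very close to the edge $[0,v_{k-1}]$. So close to the boundary, a convex function can have a gradient of order one while being uniformly small on the polytope. This lets $f$ control $s_k$ and $G_k$, while $\Psi$ controls $h_k$.

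\paragraph{Conventions.} The construction has one parameter $\eta>0$, and all statements in the rest of this section hold for sufficiently small $\eta$. Constants, including those in $O(\cdot)$, depend only on the data of Theorem~\ref{thm:main}. We identify vectors with linear functionals. Set $\sigma:=(N+1)\eta$ and
\begin{align}
w_k&:=\eta^{3(N+2-k)}\quad(-2\le k\le N+1),\notag\\
t_j&:=h_{j+1}+2\sigma\quad(-1\le j\le N),& t_{N+1}&:=0,\notag\\
e_k&:=G_k-h_k+\eta^2w_{k-1}-\eta\textstyle\sum_{i=k}^N(1-w_i)\quad(0\le k\le N),& e_{N+1}&:=1.\label{eq:e}
\end{align}
Thus $w_{k-1}=\eta^3w_k$ and $w_{N+1}=\eta^3$. By~\eqref{eq:strict}, the numbers $e_k$ and $t_{j-1}-t_j$ are positive and bounded away from zero as $\eta\downarrow0$.

\subsection{The Domain and the Iterates}

Let $\rho(x)$ and $\tau(x)$ denote the first and second coordinates of $x\in\bbR^4$. For a constant $T$ to be chosen below, define
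\[
v_j:=\big(1,\ t_j,\ (-1)^j,\ (-1)^j(T-t_j)^2\big)\quad(0\le j\le N+1),\qquad\calC:=\conv\{0,v_0,\dots,v_{N+1}\}.
\]
The next lemma is the reason why four dimensions suffice.

\begin{lemma}\label{lem:a}
If $T$ is large enough, then there are constants $c_1,c_2>0$ and linear functionals $a_0,\dots,a_{N+1}$ on $\bbR^4$ such that for all $0\le j,k\le N+1$:
\begin{enumerate}[label=(\roman*)]
\item $a_k(v_j)\le e_k+t_j$, with equality if and only if $j=k$;
\item $a_k(v_j)=0$ if $j=k-1$, and $c_1\le a_k(v_j)\le c_2$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_k:=1/(4T-2t_k-2t_{k-1})$. Choose $T$, independently of $\eta$, so that $0<\gamma_kt_{-1}^2\le e_k/2$ for all $k$. Fix $k$ and consider the polynomials
\[
Q_+(t):=e_k+t-\gamma_k(t-t_k)^2,\qquad Q_-(t):=\gamma_k(t-t_{k-1})^2.
\]
Their sum is a linear combination of $1$ and $t$. Their difference has zero derivative at $T$, so it is a linear combination of $1$ and $(T-t)^2$. Hence there is a linear functional $a_k$ with
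\[
a_k(v_j)=\tfrac12(Q_++Q_-)(t_j)+\tfrac12(-1)^{j-k}(Q_+-Q_-)(t_j),\quad\forall\,j.
\]
If $j-k$ is even, then $a_k(v_j)=Q_+(t_j)\in[e_k/2,\,e_k+t_j]$, and the upper end is attained exactly when $j=k$. If $j-k$ is odd, then $a_k(v_j)=Q_-(t_j)\in[0,e_k/2]$. This value is zero for $j=k-1$, and is bounded away from zero for the other $j$.
\end{proof}

Enlarge $c_2$ so that $c_2\ge t_0$. By checking at the vertices, we see that on $\calC$,
\begin{equation}\label{eq:cone}
0\le\rho\le1,\qquad0\le\tau\le c_2\rho,\qquad0\le a_k\le c_2\rho,\qquad a_j+a_k\ge c_1\rho\quad(j\ne k).
\end{equation}
The intended iterates are
\[
x_0:=0,\qquad x_{k+1}:=(1-2w_k)x_k+2w_kv_k\quad(0\le k\le N).
\]
For $k\ge1$, we have $\rho(x_k)\ge2w_{k-1}$, and $a_k(x_k)\le a_k(x_{k-1})$ because $a_k(v_{k-1})=0$. By induction and~\eqref{eq:cone},
\begin{equation}\label{eq:xk}
\rho(x_k)\le3w_{k-1},\qquad a_k(x_k)\le3c_2w_{k-2},\qquad\forall\,0\le k\le N+1.
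\end{equation}
Consequently, $x_k$ belongs to the set $\calB_k$ defined by
\begin{align*}
\calB_0&:=\{x\in\calC:a_0(x)\le2\eta^2w_{-1}\},\\
\calB_k&:=\{x\in\calC:a_k(x)\le2\eta^2w_{k-1},\ \rho(x)\ge w_{k-1}/2\}\quad(1\le k\le N+1).
\end{align*}
The last inequality in~\eqref{eq:cone} gives
\begin{equation}\label{eq:sep}
a_j(x)\ge(c_1/2-2\eta^2)w_{k-1}\ge c_1w_j/4,\qquad\forall\,x\in\calB_k,\ 0\le j<k.
\end{equation}
In particular, the sets $\calB_k$ are pairwise disjoint.

\subsection{The Function $f$}

Consider the affine functions, which we call \emph{pieces},
\begin{align*}
\ell_k(x)&:=\eta\textstyle\sum_{i=k}^N\,(w_i-\rho(x))&&(0\le k\le N+1),\\
b_k(x)&:=\ell_k(x)+\eta^2w_{k-1}-a_k(x)&&(0\le k\le N).
\end{align*}
Let $F$ be their maximum. Since $\ell_{N+1}=0$, we have $F\ge0$. Put $\xi:=w_{-2}$, so that $\xi\le\eta^3w_{k-1}$ for all $k\ge0$. Take a ball centered at the origin on which the linear part of every piece has absolute value at most $\xi/2$. We define $f$ as the convolution of $F$ with an even $C^\infty$ probability density supported in this ball. Then $f$ is convex, nonnegative and $C^\infty$.

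\begin{lemma}\label{lem:f}
Let $x\in\calC$.
\begin{enumerate}[label=(\roman*)]
\item We have $f(x)\le\eta$. If $\rho(x)\ge2w_N$, then $f(x)=0$ and $\nabla f(x)=0$.
\item If $\nabla f(x)\ne0$, then $\nabla f(x)=-\mu\rho-\lambda a_k$ for some $\mu\in(0,\sigma]$, $\lambda\in[0,1]$ and $0\le k\le N$, where $x\in\calB_k$ if $\lambda>0$.
\item For $0\le k\le N$, we have $f(x_k)=b_k(x_k)$ and $\nabla f(x_k)=\nabla b_k=-(N+1-k)\eta\rho-a_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a piece \emph{active} at $x$ if its value at $x$ is at least $F(x)-\xi$. A piece that attains the maximum somewhere in the smoothing ball around $x$ is active at $x$. Therefore $\nabla f(x)$ is a convex combination of the gradients of the active pieces. If only one piece is active, then $f$ has the same value and gradient at $x$ as that piece.

(i) We have $f(x)\le F(x)+\xi\le\sigma w_N+\eta^2w_{N-1}+\xi\le\eta$. If $\rho(x)\ge2w_N$, then each piece other than $\ell_{N+1}$ is at most $-\eta w_N+\eta^2w_{N-1}<-\xi$ at $x$, and so it is not active.

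(ii) Suppose that $b_k$ is active at $x$. Comparing it with $\ell_k$ gives $a_k(x)\le\eta^2w_{k-1}+\xi\le2\eta^2w_{k-1}$. If $k\ge1$, comparing it with $\ell_{k-1}$ gives $\eta(w_{k-1}-\rho(x))\le2\eta^2w_{k-1}$. Hence $x\in\calB_k$. As these sets are disjoint, at most one $b_k$ is active. The claim now follows from the form of the gradients of the pieces.

(iii) The number $w_i-\rho(x_k)$ is negative for $0\le i<k$ and positive for $i\ge k$, so $\ell_k(x_k)=\max_j\ell_j(x_k)$. By~\eqref{eq:xk}, we have $b_k(x_k)-\ell_k(x_k)\ge(\eta^2-3c_2\eta^3)w_{k-1}>\xi$. Thus no $\ell_j$ is active at $x_k$. For $j\ne k$, the piece $b_j$ is not active either, since $x_k\notin\calB_j$.
\end{proof}

\subsection{The Function $\Psi$}

Define
\begin{gather}
\psi_k(x):=h_k-f(x_k)+\sigma|\rho(x-x_k)|-\frac{a_k(x-x_k)}{\eta w_k}\quad(0\le k\le N+1),\notag\\
\Psi:=\max\{\tau,\psi_0,\dots,\psi_{N+1}\}+\iota_\calC.\label{eq:Psi}
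\end{gather}
The function $\Psi$ is polyhedral, convex and nonnegative, and~\eqref{eq:LM} is a solvable linear program. By~\eqref{eq:xk}, we have $0\le a_k(x_k)/(\eta w_k)\le3c_2\eta^5\le\sigma$. Together with $0\le f(x_k)\le\eta$, this yields
\begin{equation}\label{eq:psi}
h_k-\eta\ \le\ \psi_k(x)+\frac{a_k(x)}{\eta w_k}\ \le\ h_k+2\sigma=t_{k-1},\qquad\forall\,x\in\calC.
\end{equation}

\begin{lemma}\label{lem:Psi}
We have $P(v_j)=\Psi(v_j)=t_j$ for $0\le j\le N+1$, and $P^*=0$. In addition, for every $x\in\calC$ with $\rho(x)\le3w_N$:
\begin{enumerate}[label=(\roman*)]
\item $h_{N+1}/2\le\Psi(x)\le P(x)\le2h_0$;
\item if $x\in\calB_k$, then only $\psi_k$ attains the maximum in~\eqref{eq:Psi} at $x$, and $P(x)=h_k+O(\eta)$;
\item $P(x+\theta(v_j-x))\le t_j+O(\eta)$ for all $\theta\in[\eta,1]$ and $0\le j\le N+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:psi} and Lemma~\ref{lem:a}(ii), the value $\psi_k(v_j)$ is at most $t_j$ if $k=j+1$, and is negative otherwise. Since $\tau(v_j)=t_j$ and $f(v_j)=0$, we get $P(v_j)=\Psi(v_j)=t_j$. As $P\ge0$ and $t_{N+1}=0$, we have $P^*=0$.

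(i) By~\eqref{eq:cone} and~\eqref{eq:psi}, we have $\psi_{N+1}(x)\ge h_{N+1}-\eta-3c_2\eta^2$ and $P(x)\le t_{-1}+\eta$.

(ii) On $\calB_k$ we have $a_k/(\eta w_k)\le2\eta^4$, so $\psi_k(x)=h_k+O(\eta)$. For $j<k$, \eqref{eq:sep} gives $\psi_j(x)\le t_{j-1}-c_1/(4\eta)<0$. For $j>k$, we have $\psi_j(x)\le h_j+O(\eta)$ with $h_j<h_k$. Finally, both $\tau(x)$ and $f(x)$ are $O(\eta)$.

(iii) By convexity and $P(v_j)=t_j$, it suffices to consider $y:=x+\eta(v_j-x)$. Since $\eta\le\rho(y)\le2\eta$, we have $f(y)=0$ and $\tau(y)=O(\eta)$. If $k\ne j+1$, then $a_k(y)\ge c_1\eta$, and so $\psi_k(y)\le t_{k-1}-c_1/w_k<0$. If $k=j+1$, then $\psi_k(y)\le t_j$.
\end{proof}

We can now solve~\eqref{eq:LM} for every nonzero gradient that $f$ has on $\calC$.

\begin{lemma}\label{lem:LM}
Let $g=-\mu\rho-\lambda a_k$, where $\mu>0$, $\lambda\in[0,1]$ and $0\le k\le N$. Then the optimal value of~\eqref{eq:LM} is at least $-\lambda e_k-\mu$, and all its solutions lie in $\conv\{v_k,\dots,v_{N+1}\}$. The unique solution is $v_k$ if $\lambda=1$, and $v_{N+1}$ if $\lambda=0$.
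\end{lemma}

\begin{proof}
The linear functional $L:=\tau+g$ is a lower bound on the objective of~\eqref{eq:LM}, and agrees with it at every $v_j$. Since $L(v_{N+1})\le-\mu<L(0)$, the minimizers of $L$ on $\calC$ form the convex hull of those $v_j$ for which $L(v_j)$ is smallest. It follows that~\eqref{eq:LM} has optimal value $\min_jL(v_j)$, and that its solutions lie in this convex hull. By Lemma~\ref{lem:a}(i),
\[
L(v_j)\ge(1-\lambda)t_j-\lambda e_k-\mu,
\]
with equality if and only if $j=k$ or $\lambda=0$. All the claims follow, because $t_0>\dots>t_{N+1}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
By~\eqref{eq:xk} and Lemma~\ref{lem:Psi}(ii), we have $\Psi=\psi_k$ on a neighborhood of $x_k$ in $\calC$. Hence $\subopt(x_k)=f(x_k)+\psi_k(x_k)=h_k$ for $0\le k\le N+1$.

Now fix $0\le k\le N$. Lemmas~\ref{lem:f}(iii) and~\ref{lem:LM} show that $S(x_k)=\{v_k\}$, and that
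\begin{align*}
\wg(x_k)&=b_k(x_k)-b_k(v_k)+\Psi(x_k)-t_k=h_k-b_k(v_k)-t_k\\
&=h_k+\eta\textstyle\sum_{i=k}^N(1-w_i)-\eta^2w_{k-1}+e_k=G_k,
\end{align*}
where we used $a_k(v_k)=e_k+t_k$ and~\eqref{eq:e}.

It remains to check the line search along $z:=v_k-x_k$. We have $\rho(z)\ge1/2$ and
\[
|a_{k+1}(z)|=a_{k+1}(x_k)\le3c_2w_{k-1}=3c_2\eta^6w_{k+1}.
\]
By Lemma~\ref{lem:f}(iii) if $k<N$, and by Lemma~\ref{lem:f}(i) if $k=N$, we also have $|\ip{\nabla f(x_{k+1})}{z}|\le N\eta\rho(z)+|a_{k+1}(z)|$. Since $P=f+\psi_{k+1}$ near $x_{k+1}$ in $\calC$, the directional derivatives satisfy
\[
P'(x_{k+1};\pm z)\ge(\sigma-N\eta)\rho(z)-\Big(1+\frac1{\eta w_{k+1}}\Big)|a_{k+1}(z)|\ge\frac\eta2-O(\eta^5)>0.
\]
Thus $x_{k+1}$ is the unique minimizer of $P$ on $[x_k,v_k]$. By induction, Algorithm~\ref{algo:FW} generates exactly the points $x_0,\dots,x_{N+1}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $x\in\calC$ and $s\in S(x)$. Suppose first that $\nabla f(x)=0$. Then $x$ minimizes $f$ and $s$ minimizes $\Psi$, so $f(x)=\Psi(s)=0$. Lemma~\ref{lem:Psi}(i) forces $\rho(s)>3w_N$, and hence $f(s)=0$. Therefore $f$ vanishes on $[x,s]$, and the convexity of $\Psi$ gives $D(x,s,\theta)\le0$ for all $\theta\in[0,1]$.

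Suppose next that $\nabla f(x)\ne0$, so that $\rho(x)<2w_N$. Take $\mu,\lambda,k$ from Lemma~\ref{lem:f}(ii), and write $h:=P(x)$ and $G:=\wg(x)$. Lemma~\ref{lem:Psi}(i) gives $h\in[h_{N+1}/2,2h_0]$. In particular, $x$ is not optimal. Since $\Psi(x)\le h$ and $\ip{\nabla f(x)}{x}\le0$, Lemma~\ref{lem:LM} gives
\[
G\le h+\lambda e_k+\sigma.
\]
We claim that there is a number $\delta$ such that
\begin{equation}\label{eq:claim}
\delta\ge\max\{\Delta(h,G),\,\eta G\}\qquad\text{and}\qquad P(x+\theta(s-x))\le h-\delta,\quad\forall\,\theta\in[\eta,1].
\end{equation}
There are two cases. In both, the estimates are uniform in $x$ and $s$.
\begin{enumerate}[label=\alph*)]
\item If $\lambda=0$, then $s=v_{N+1}$. By Lemma~\ref{lem:Psi}(iii), the second part of~\eqref{eq:claim} holds with $\delta=h-O(\eta)$. Also, $\Delta(h,G)\le\Delta(h,h+\sigma)$. As $\eta\downarrow0$, the last quantity tends to $\Delta(h,h)$ uniformly on $[h_{N+1}/2,2h_0]$, and $h-\Delta(h,h)$ has a positive minimum on this interval. Hence $\delta\ge\Delta(h,G)$.
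\item If $\lambda>0$, then $x\in\calB_k$, so $h=h_k+O(\eta)$. Since $s\in\conv\{v_k,\dots,v_{N+1}\}$, Lemma~\ref{lem:Psi}(iii) and convexity give $P(x+\theta(s-x))\le t_k+O(\eta)$ for $\theta\in[\eta,1]$. Thus the second part of~\eqref{eq:claim} holds with $\delta=h_k-h_{k+1}-O(\eta)$. Also, $\Delta(h,G)\le\Delta(h,h+e_k+\sigma)$, which tends to $\Delta(h_k,G_k)$ as $\eta\downarrow0$. Hence $\delta\ge\Delta(h,G)$ by~\eqref{eq:strict}.
\end{enumerate}
In both cases, $\delta$ is bounded away from zero and $G=O(1)$, so $\delta\ge\eta G$. This proves~\eqref{eq:claim}.

For $\theta\in[0,\eta]$, convexity and~\eqref{eq:claim} give $P(x+\theta(s-x))-h\le-\theta\delta/\eta\le-\theta G$. By~\eqref{eq:identity}, this means that $D(x,s,\theta)\le0$. For $\theta\in[\eta,1]$, we combine~\eqref{eq:identity}, \eqref{eq:claim} and~\eqref{eq:Delta} to obtain
\[
D(x,s,\theta)\le\theta G-\delta\le\theta G-\Delta(h,G)\le\Phi(h,G,\theta).\qedhere
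\]
\end{proof}

\begin{remark}
The problem depends on the horizon $N$, and we do not control the Lipschitz constant of $\nabla f$. Theorem~\ref{thm:main} therefore describes what follows from a growth condition alone. It does not address the asymptotics of one fixed problem. The proof also depends on the very short steps $\theta_k=2w_k$ that exact line search selects, so it does not cover Armijo's rule as analyzed in~\cite[Theorem~3.2]{Zhao_26}.
\end{remark}

\section{Exact Worst-Case Rates Under the Weak Growth Condition}\label{sec:rates}

Fix $q>1$, $r\in[0,1)$, $M>0$ and $0<H\le M^{1/(1-r)}$, and let $p$ and $\alpha$ be as in~\eqref{eq:recur}. Note that
\begin{equation}\label{eq:H}
\alpha H^p\le1-1/q<1\qquad\text{and}\qquad(1+p)\alpha H^p\le1-r/q\le1.
\end{equation}
Let $\calR$ be the set of all runs of Algorithm~\ref{algo:FW} with $h_0\le H$, on problems of any dimension that satisfy the $(q,r)$-weak growth condition with constant $M$. Every run in $\calR$ obeys~\eqref{eq:recur}.

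We need a counting lemma. Its first part is the integral comparison used in~\cite[Lemma~4.1]{Borwein_14} and~\cite[Lemma~3.1]{Zhao_26}.

\begin{lemma}\label{lem:count}
Let $m:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $I:=\int_0^\infty dz/m(z)<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $z_0>\dots>z_k\ge0$ and $z_i-z_{i+1}\ge\beta\,m(z_i)$ for all $i<k$, then $k\beta\le I$.
\item For every $J\in(0,I)$, there is $A>0$ such that for all large $k$, the sequence given by $z_0:=A$ and $z_{i+1}:=z_i-(J/k)\,m(z_i)$ is positive for $0\le i\le k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum the inequalities $\beta\le\int_{z_{i+1}}^{z_i}dz/m(z)$. For (ii), choose $A>1$ and $\nu>0$ with $\int_{1/A}^Adz/m(z)>(1+\nu)J$. The function $m$ is positive and uniformly continuous on $[1/(2A),A]$. So for large $k$, any step from $z_i\in[1/A,A]$ satisfies
\[
z_{i+1}\ge\frac1{2A}\qquad\text{and}\qquad\int_{z_{i+1}}^{z_i}\frac{dz}{m(z)}\le\frac Jk\,\frac{m(z_i)}{m(z_{i+1})}\le\frac{(1+\nu)J}k.
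\]
By induction, $z_i>1/A$ for all $i\le k$, and hence $z_{k+1}>0$.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $q+r>2$, so that $p\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Given $\varepsilon>0$, define $U(u):=\max\{0,\,u-\alpha u^p\max\{u,\varepsilon\}\}$, $u_0:=H$ and $u_{k+1}:=U(u_k)$. Then
\[
{\max}_{\calR}\,K_\varepsilon=\max\{k\ge0:u_k>0\}.
\]
\item Every run in $\calR$ satisfies
\begin{equation}\label{eq:upper}
\Gb_k\le\Big(\frac1{p(1-p)\,\alpha k}\Big)^{1/p}\quad\text{and}\quad\tilG_k\le\Big(\frac\pi{\sin(\pi p)\,\alpha k}\Big)^{1/p},\qquad\forall\,k\ge1.
\end{equation}
\item The four relations in~\eqref{eq:rates} hold, with the suprema taken over $\calR$.
\end{enumerate}
All three statements remain true if $\calR$ is restricted to problems in $\bbR^4$.
\end{theorem}

\begin{proof}
(i) The sequence $\{u_k\}$ reaches zero. Indeed, $U(u)=0$ when $u^{1-p}\le\alpha\varepsilon$, and $u-U(u)$ is bounded away from zero otherwise. Moreover, $U$ is nondecreasing on $[0,H]$. For $u\le\varepsilon$, it equals $u^p\max\{0,u^{1-p}-\alpha\varepsilon\}$. For $u\ge\varepsilon$, it equals $u-\alpha u^{1+p}$, and we use~\eqref{eq:H}.

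It suffices to show that for each $N\ge0$, some run has $G_0,\dots,G_N>\varepsilon$ if and only if $u_{N+1}>0$. Given such a run, \eqref{eq:recur} implies $h_{k+1}\le U(h_k)$ for $k\le N$, so $0<h_N\le u_N$. If $h_N\ge\varepsilon$, then $U(h_N)>0$ by~\eqref{eq:H}. If $h_N<\varepsilon$, then $U(h_N)>h_N-\alpha G_Nh_N^p\ge0$. In both cases, $u_{N+1}\ge U(h_N)>0$.

Conversely, suppose that $u_{N+1}>0$. For $\delta>0$, define
\begin{equation}\label{eq:perturb}
h_0:=H,\qquad G_i:=(1+\delta)\max\{h_i,\varepsilon\},\qquad h_{i+1}:=h_i-(1+\delta)\alpha G_ih_i^p.
\end{equation}
As $\delta\downarrow0$, we have $h_i\to u_i>0$ for $i\le N+1$. For small $\delta$, these numbers satisfy~\eqref{eq:strict}, and Theorem~\ref{thm:main} provides the required run.

(ii) We treat both gaps together. Let $\omega(z):=\max\{z,1\}$ in the case of $\Gb_k$, and $\omega(z):=z+1$ in the case of $\tilG_k$. With $m(z):=z^p\omega(z)$, the integral $I$ in Lemma~\ref{lem:count} equals
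\[
\int_0^\infty\frac{dz}{z^p\max\{z,1\}}=\frac1{p(1-p)}\qquad\text{and}\qquad\int_0^\infty\frac{dz}{z^p(z+1)}=\frac\pi{\sin(\pi p)},
\]
respectively. Let $\varepsilon$ be the value of the gap in question. We may assume that $\varepsilon>0$, and we put $z_i:=(h_i-h_k)/\varepsilon$. For $i\le k$, we have $h_i\ge\varepsilon z_i$ and $G_i\ge\varepsilon\,\omega(z_i)$, where in the second case we use~\eqref{eq:tilG}. In particular, $x_0,\dots,x_k$ are non-optimal. By~\eqref{eq:recur}, the $z_i$ decrease strictly and $z_i-z_{i+1}\ge\alpha\varepsilon^pm(z_i)$ for $i<k$. Lemma~\ref{lem:count}(i) yields $k\alpha\varepsilon^p\le I$, which is~\eqref{eq:upper}.

(iii) Keep the notation of (ii), and fix $J\in(0,I)$ and $\delta>0$. For large $k$, take $z_0,\dots,z_{k+1}$ from Lemma~\ref{lem:count}(ii). Define $\varepsilon$ by $(1+\delta)^2\alpha\varepsilon^p=J/k$, and put
\[
h_i:=\varepsilon z_i,\qquad G_i:=(1+\delta)\,\varepsilon\,\omega(z_i).
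\]
Then $G_i>h_i$ and $h_i-h_{i+1}=(1+\delta)\alpha G_ih_i^p$. Also, $h_0=\varepsilon A\le H$ for large $k$. Theorem~\ref{thm:main} with $N=k$ gives a run in $\calR$ on which the gap in question is at least $\varepsilon$. Letting $k\to\infty$, and then $J\uparrow I$ and $\delta\downarrow0$, shows that both bounds in~\eqref{eq:upper} are asymptotically attained.

For the other two relations, let $\bar u_0:=H$ and $\bar u_{k+1}:=\bar u_k-\alpha\bar u_k^{1+p}$. By~\eqref{eq:recur} and~\eqref{eq:H}, every run has $h_k\le\bar u_k$ and $G_k\le h_k^{1-p}/\alpha$. Conversely, use~\eqref{eq:perturb} with $\varepsilon=0$ for $i<k$, and finish with
\[
G_k:=(1-2\delta)h_k^{1-p}/\alpha,\qquad h_{k+1}:=\delta h_k.
\]
For small $\delta$, \eqref{eq:H} shows that~\eqref{eq:strict} holds with $N=k$. Applying Theorem~\ref{thm:main} and letting $\delta\downarrow0$, we obtain
\[
{\sup}_\calR\,h_k=\bar u_k\qquad\text{and}\qquad{\sup}_\calR\,G_k=\bar u_k^{1-p}/\alpha.
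\]
Finally, $\bar u_k\downarrow0$ and $\bar u_{k+1}^{-p}-\bar u_k^{-p}\to p\alpha$, so $\bar u_k\sim(p\alpha k)^{-1/p}$.
\end{proof}

\begin{remark}
For runs in $\calR$, the bound on $\Gb_k$ in~\cite[Lemma~3.1 and Theorem~3.1]{Zhao_26} is $\frac{p}{1-p}\big(\frac{2}{p\alpha k}\big)^{1/p}$. Its ratio to the sharp bound in~\eqref{eq:upper} is
\[
\big(2p^p(1-p)^{1-p}\big)^{1/p}.
\]
This ratio equals one exactly when $p=1/2$, that is, when $q+2r=3$. It is unbounded as $p\downarrow0$. It tends to $2$ as $p\uparrow1$, so the factor $1/(q+r-2)$ in~\cite{Zhao_26} cannot be removed. By~\eqref{eq:rates}, replacing $\Gb_k$ with the last gap $G_k$ costs exactly one power of $k$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also turns the scalar obstruction in~\cite[Remark~3.4]{Zhao_26} into actual problems when $q+r\le2$. If $p=1$, the sequences $h_i=\delta^iH$ and $G_i=(1-2\delta)/\alpha$ satisfy~\eqref{eq:strict} for small $\delta>0$. Together with~\eqref{eq:recur}, this gives $\sup_\calR\Gb_k=1/\alpha$ for every $k$. If $p>1$, we can take $G_i$ to be any positive constant and $h_i=2^{-i}h_0$ with $h_0$ small. Hence $\sup_\calR\Gb_k=+\infty$ for every $k$.
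\end{remark}

\section{An Important Scenario with Further Relations Between the Gaps}\label{sec:indicator}

We close with the classical case $\Psi=\iota_\calC$. In Section~\ref{sec:main}, the kinks of $\Psi$ made $D(x,s,\theta)$ nonpositive for small $\theta$. An indicator function contributes nothing to $D$, and the growth condition then limits how quickly the duality gap can fall along a FW direction.

\begin{theorem}\label{thm:indicator}
Let $\Psi=\iota_\calC$ for a nonempty compact convex set $\calC\subseteq\bbR^n$, and let~\eqref{eq:P} satisfy the $(q,r)$-weak growth condition with constant $M$.
\begin{enumerate}[label=(\roman*)]
\item If $q>2$, then $\nabla f$ is constant on $\calC$. In particular, $f$ is affine on $\calC$.
\item If $q=2$ and $r\in(0,1)$, then $\wg(x)\le\subopt(x)+(M/r)\,\subopt(x)^r$ for all $x\in\calC$.
\end{enumerate}
\end{theorem}

\begin{proof}
A differentiable convex function is continuously differentiable, so $E:=\wg-\subopt$ is continuous on $\calC$. It vanishes at optimal points. In case (i), let $\chi(h):=\lambda h$ with $\lambda>0$. In case (ii), let $\chi(h):=\lambda h^r/r$ with $\lambda>M$. We claim that $W:=E-\chi\circ\subopt$ is nonpositive on $\calC$.

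Otherwise, $W$ attains a positive maximum at some non-optimal point $x$. Take $s\in S(x)$, and write
\[
h:=\subopt(x),\qquad G:=\wg(x),\qquad y_\theta:=x+\theta(s-x),\qquad\phi(\theta):=D(x,s,\theta).
\]
By~\eqref{eq:identity}, $\phi(\theta)=f(y_\theta)-f(x)+\theta G$. This function is convex and continuously differentiable, and $0\le\phi(\theta)\le\kappa\theta^q/q$ with $\kappa:=MGh^{r-1}$. We have
\[
\subopt(y_\theta)=h-\theta G+\phi(\theta),\qquad\wg(y_\theta)\ge\ip{\nabla f(y_\theta)}{y_\theta-s}=(1-\theta)(G-\phi'(\theta)).
\]
Subtracting and using $\phi(\theta)\le\theta\phi'(\theta)$, we get $E(y_\theta)\ge E(x)-\phi'(\theta)$. There are arbitrarily small $\theta>0$ with $\phi'(\theta)\le\kappa\theta^{q-1}$, since otherwise integration would contradict the bound on $\phi$. For these $\theta$,
\[
W(y_\theta)-W(x)\ge\chi'(h)G\theta-\kappa\theta^{q-1}+o(\theta).
\]
The right-hand side is $\lambda G\theta+o(\theta)$ in case (i), and $(\lambda-M)Gh^{r-1}\theta+o(\theta)$ in case (ii). Both are positive for small $\theta$, which contradicts the choice of $x$ and proves the claim.

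Letting $\lambda\downarrow M$ gives (ii). In case (i), letting $\lambda\downarrow0$ gives $E\le0$, and Lemma~\ref{lem:equal} then shows that $\nabla f=\nabla f(x^*)$ on $\calC$.
\end{proof}

\begin{remark}
Part (i) resembles the familiar fact that a H\"older continuous gradient with exponent above one is constant. Here, however, the hypothesis controls $f$ only along the FW directions. Thus for $q>2$, the classical method solves every problem with weak growth in one step, whereas the generalized method has the worst-case rates~\eqref{eq:rates}.
\end{remark}

\begin{remark}
For $r>1/2$, part (ii) does not follow from~\eqref{eq:recur}. To see this, take $\nu\in(1/r,2)$ and positive numbers with $h_0^{1-r}<(\nu-1/r)M$, $G_0=\nu Mh_0^r$ and $h_1<(1-\nu/2)h_0$. Since $\Delta(h_0,G_0)=\nu h_0/2$, these numbers satisfy~\eqref{eq:strict}, and so they arise from a composite problem in $\bbR^4$. They violate (ii), so they arise from no problem with $\Psi=\iota_\calC$ and the same growth parameters, in any dimension. We leave open the exact description of the sequences that can occur when $\Psi=\iota_\calC$ and $q\le2$.
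\end{remark}

\end{document}
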